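# Matching Dependencies with Normalized Edit Distance: Exponentially Long Values and NEXP-Hard Query Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semantics of matching dependencies (MDs) due to Gardezi, Bertossi and Kiringa, matched values may be replaced by any value of the domain. Their coNP bound for resolved query answering assumes that resolved instances have values of polynomial length, which they expect of reasonable similarities. We show that this fails for MDs that use equality and normalized edit distance. Our results hold for every rational threshold strictly between 2/3 and 1, over a sufficiently large fixed alphabet; 256 letters suffice for thresholds of at least 0.8.

For a fixed acyclic set of four MDs, there are instances all of whose minimally resolved instances contain an exponentially long string. For the same set, answering an atomic query is NEXP-hard and coNEXP-hard in data complexity. Answering a fixed conjunctive query is complete for polynomial time with nonadaptive access to NEXP. This complexity and the exponential length are the worst possible for such MDs when enforcement always ends within a constant number of steps. The hardness results also hold for a hit-simple-cyclic set, even if resolved instances may contain only input values. Thus the coNP bound does not hold as stated.

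## 1. Introduction

Entity resolution merges the different representations that a database holds for one object. Matching dependencies [5, 6] describe this task by rules: when two tuples are similar on some attributes, their values on certain other attributes must be made equal. The rules leave the common value open.

Gardezi, Bertossi and Kiringa [8] gave a semantics in which that value is arbitrary. The MDs are enforced repeatedly until nothing remains to be merged. The outcomes closest to the input are the *minimally resolved instances* (MRIs), and the query answers common to all MRIs are the *resolved answers*.

An upper bound for this semantics has to control the values that are invented along the way. Theorem 3 of [8] places resolved query answering in coNP for *hit-simple-cyclic* (HSC) sets of MDs, provided that the values in resolved instances have polynomial length. The authors regard this proviso as harmless for reasonable notions of similarity. We test it on a standard one: edit distance divided by the length of the longer string.

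**Example 1.** Call two strings similar if their edit distance is at most 20% of the longer length. Suppose that a value has to be similar to both ALAN and LANA. The only possibility is ALANA. So two similarity conditions can determine a string completely, and force it to be longer than the strings they mention. □

We show that this effect can be iterated, and that MDs can make it necessary for minimality. Under the assumptions on threshold and alphabet given in the abstract, our contributions are the following.

1. Conjunctions of similarity conditions between string variables and explicit strings can define exponentially long strings. Their satisfiability is NEXP-complete.
2. For four fixed acyclic MDs, whose enforcement always ends within three steps, MRIs of $n$ tuples can require values of length $2^{\Omega(n)}$. Resolved answers to an atomic query are NEXP-hard and coNEXP-hard, and hence unconditionally outside NP and coNP.
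3. The same hardness holds for a fixed HSC set, even when resolved instances may contain only input values. This contradicts Theorem 3 of [8].
4. We prove matching upper bounds for all sets of MDs over equality and this similarity whose enforcement takes a bounded number of steps.
5. Minimizing the number of changes is NEXP-hard also under the earlier, similarity-preserving semantics of [6].

The closest work is [8], its journal version [9], and the follow-up papers [2, 7]. They prove NP-hardness or coNP-hardness for various sets of MDs, and we know of no stronger published lower bound. The proofs for acyclic sets exploit *accidental similarities* created by the choice of update values, and so do ours. For strongly acyclic sets, [2, Section 3] reports a $\Pi_2^p$ upper bound from [9]. Our four MDs are strongly acyclic, so that bound needs a restriction on values or similarities unless $\mathrm{NEXP}\subseteq\Pi_2^p$. The semantics with matching functions [3] prescribes the common value and is not affected.

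Defining strings through subsequence conditions is a theme of [10], and such conditions are combined with grammars and transducers in [1]. Our constraints have no subsequence predicate, no negation and no numbers. The main work is to obtain exact long strings from one symmetric threshold predicate.

Section 2 fixes the definitions. Section 3 treats similarity constraints on strings. Section 4 derives the lower bounds for MDs, and Section 5 the upper bounds. Section 6 concludes. Proofs are in the appendix.

## 2. Preliminaries

All attributes range over $\Sigma^*$, for a fixed finite alphabet $\Sigma$. We write $\mathrm{ed}$ for edit distance with unit-cost insertions, deletions and substitutions, and $x\sqsubseteq y$ if $x$ is a subsequence of $y$. A *factor* is a contiguous subsequence. For a threshold $\theta$, put $\rho=1/\theta$ and
$$x\approx y\quad:\Longleftrightarrow\quad \mathrm{ed}(x,y)\le(1-\theta)\max(|x|,|y|).$$

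**Standing assumption.** The threshold $\theta$ is a fixed rational with $2/3<\theta<1$, and $|\Sigma|\ge\sigma(\theta)$. The constant $\sigma(\theta)$ is given in the appendix. It equals 256 for $\theta\ge4/5$.

We use the semantics of [8], in the following equivalent form. A *cell* is a tuple identifier together with an attribute. When two tuples satisfy the left-hand side of an MD, the cells matched by its right-hand side are *linked*. A connected component of linked cells is a *class*.

In one *step*, every class whose values are not all equal receives an arbitrary common value, and all other cells keep their values. An instance is *stable* if it has no such class. A *resolved instance* of $D$ is a stable instance reached from $D$ by finitely many steps. Its *cost* is the number of cells in which it differs from $D$. An MRI is a resolved instance of minimum cost.

For a fixed set $M$ of MDs and a fixed query $\mathcal Q$, the problem $RA_{\mathcal Q,M}$ asks, given $D$ and $\bar a$, whether $\bar a$ is an answer to $\mathcal Q$ in every MRI of $D$. First-order queries are evaluated over the active domain.

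The *MD-graph* has an edge from $m$ to $m'$ if an attribute on the right of $m$ occurs on the left of $m'$. A cycle is *simple* if, for each of its edges $(m,m')$, the attribute pairs on the left of $m'$ occur on the right of $m$ and nowhere else in $m$. A set is HSC if each of its MDs lies on a simple cycle. This is the definition in [8], and the only one we consider.

We call $M$ *bounded* if, for some constant $d$, every sequence of $d$ steps ends in a stable instance. The strongly acyclic sets of [2] are bounded [2, Theorem 1]. When each attribute is matched only with itself, strong acyclicity just means that the MD-graph is acyclic.

Finally, $\mathrm P^{\mathrm{NEXP}}_{\parallel}$ is polynomial time with nonadaptive queries to an NEXP oracle. Hardness refers to polynomial-time many-one reductions.

## 3. Similarity Constraints on Strings

**Definition 1.** A *term* is a variable or a nonempty string, written out in full. A *system* is a finite nonempty set of constraints $u\approx v$, where $u$ is a variable and $v$ is a term. A *solution* assigns strings to the variables so that all constraints hold. □

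### 3.1 Defining long strings

Fix eight letters $\Gamma=\{0,1,a_1,a_2,a_3,\#,\square,\blacksquare\}\subseteq\Sigma$. A *power expression* is a product $\gamma_1^{e_1}\cdots\gamma_p^{e_p}$ with $\gamma_i\in\Gamma^+$ and exponents in binary.

**Proposition 1.** There is a positive integer $L$, with $\rho L,\dots,\rho^4L$ integers, for which the following holds. Given $K$ in unary and power expressions $T_1,\dots,T_r$, each denoting a string of length $L2^K$ or $\rho^4L2^K$, one can compute in polynomial time a satisfiable system and terms that have the values $T_1,\dots,T_r$ in every solution.

For the single string $\square^{L2^K}$, the system has $O(K+1)$ constraints, and its constants have length $L$. □

The proof repeats three operations. First, a string with enough distinct letters is determined by a prefix and a suffix, as in Example 1. This builds long strings, but it needs separator letters. Second, the separators are removed by taking a common subsequence of several such strings.

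These two operations change lengths only by powers of $\rho$. As $\rho$ is not an integer, they cannot be iterated indefinitely. The third operation therefore determines a string of an intermediate length. Together the three double the length of a whole family of strings.

### 3.2 Satisfiability

When $|y|=\rho|x|$, the condition $x\approx y$ is equivalent to $x\sqsubseteq y$. Once lengths are fixed, we can therefore use subsequence conditions to make choices.

**Example 2.** Let $z$ have length 4, contain $\#\#$ as a subsequence, and be a subsequence of both $01\#01\#$ and $10\#10\#$. Then $z=c\#c'\#$ for two freely chosen bits $c,c'$. □

Opposite orders of this kind are a familiar device in hardness proofs for common subsequences (cf. [12]). With Proposition 1, they give exponentially many choices.

**Theorem 1.** Satisfiability of systems is NEXP-complete. □

## 4. Resolved Instances and Answers: Lower Bounds

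### 4.1 Two sets of MDs

Let $R$ have attributes $X,Y,Z$ and *guard* attributes $G_i,G_i'$ for $1\le i\le4$. On the left of an MD, $A^=$ abbreviates $R[A]=R[A]$, and $A^\approx$ abbreviates $R[A]\approx R[A]$. On the right, $A$ abbreviates $R[A]\rightleftharpoons R[A]$. The set $M_a$ is
$$
\begin{aligned}
m_1&: G_1^=\to X, & m_2&: G_2^=\wedge X^\approx\to Y,\\
m_3&: G_3^=\wedge Y^=\to Z, & m_4&: G_4^=\to Z.
\end{aligned}
$$
Its MD-graph has only the edges $m_1\to m_2\to m_3$. The values of $X$ are final after one step, those of $Y$ after two, and those of $Z$ after three.

The set $M_c$ contains each $m_i$ with $G_i'$ added to its right-hand side, together with the converses
$$
\begin{aligned}
\bar m_1&: (G_1')^=\to G_1, & \bar m_2&: (G_2')^=\wedge Y^=\to G_2,X,\\
\bar m_3&: (G_3')^=\wedge Z^=\to G_3,Y, & \bar m_4&: (G_4')^=\to G_4.
\end{aligned}
$$
Each extended $m_i$ forms a simple cycle with $\bar m_i$, so $M_c$ is HSC.

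**Definition 2.** Let $\Phi$ be a system with $|\Phi|$ constraints, and let $W=15|\Phi|+1$. The instance $D_\Phi$ has tuples $p_\alpha,q_\alpha,r_\alpha$ for each constraint $\alpha=(u\approx v)$, a tuple $e_u$ for each variable $u$, and $3W$ further tuples:

| tuple | $G_1$ | $G_2$ | $G_3$ | $G_4$ | $X$ | $Y$ | $Z$ |
|---|---|---|---|---|---|---|---|
| $p_\alpha$ | $u$ | $\alpha$ | $\alpha$ | lo | $\varepsilon$ | 0 | 0 |
| $q_\alpha$ | $v$ | $\alpha$ | – | – | $\hat v$ | 1 | 0 |
| $e_u$ | $u$ | – | – | – | 00 | 0 | 0 |
| $r_\alpha$ | clk | clk | $\alpha$ | hi | $\varepsilon$ | 1 | 1 |
| $2W$ *weights* | clk | clk | – | hi | 0 | 0 | 1 |
| $W$ *flags* | – | – | – | lo | 0 | 0 | 0 |

Here $\hat v=v$ if $v$ is a constant, and $\hat v=0$ otherwise. Guard entries are names of logarithmic length, and each dash is a new name. Each $G_i'$ is a copy of $G_i$. □

The first step guesses an assignment for $\Phi$. In the second step, the tuples marked clk must agree on $Y$, and the weights make 0 the only affordable choice. At that same moment, $p_\alpha[Y]$ can leave 0 only if the assignment satisfies $\alpha$. If it stays, $m_3$ changes all the flags.

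**Proposition 2.** Let $D^*$ be an MRI of $D_\Phi$ with respect to $M_a$ or $M_c$. In $D^*$, the tuples marked lo all have $Z=0$ if $\Phi$ is satisfiable, and all have $Z=1$ otherwise. For $M_a$ and satisfiable $\Phi$, the values $e_u[X]$ in $D^*$ form a solution of $\Phi$. □

### 4.2 Length of values and hardness of answers

**Theorem 2.** For infinitely many $n$, there is an instance with $n$ tuples and values of length $O(\log n)$ such that every MRI with respect to $M_a$ contains a value of length $2^{\Omega(n)}$. □

Let $\mathcal Q_1(g,z)$ be the projection of $R$ on $G_4,Z$. With a binary relation $S$ that occurs in no MD, let
$$\mathcal Q_2(z,z'):\ \exists g\,\exists g'\,\big(\mathcal Q_1(g,z)\wedge S(g,g')\wedge\mathcal Q_1(g',z')\big).$$

**Theorem 3.** Let $M$ be $M_a$ or $M_c$.

(a) $RA_{\mathcal Q_1,M}$ is NEXP-hard and coNEXP-hard. In particular, it belongs to neither NP nor coNP.

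(b) $RA_{\mathcal Q_2,M}$ is $\mathrm P^{\mathrm{NEXP}}_{\parallel}$-hard.

(c) For $M_c$, both statements remain true if the values of resolved instances are restricted to any set that includes the values of the input. □

Part (c) meets the hypothesis of [8, Theorem 3] and contradicts its conclusion. The argument in [8] relies on reading off the sets of cells to be merged from the similarities in the input. In $D_\Phi$, those sets depend on the values chosen in the first step. Under $M_c$ these values can be overwritten later, so bounding the final values does not help.

One could impose a polynomial length bound on intermediate instances as well. The coNP bound would then still imply $\mathrm{NP}=\mathrm{coNP}$; see the remark after the proof of Theorem 3.

### 4.3 The similarity-preserving semantics

In the semantics of [6], as presented in [8], $(D,D')\models_F M$ means the following. Two tuples that satisfy the left-hand side of an MD in $D$ still satisfy it in $D'$, and agree in $D'$ on its right-hand side. The hardness is already present there.

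**Proposition 3.** Let $M=\{m_1,m_2\}$. Given $D$ and $\kappa$, it is NEXP-hard to decide whether some $D'$ with $(D,D')\models_F M$ and $(D',D')\models_F M$ differs from $D$ in at most $\kappa$ cells. □

## 5. Upper Bounds

Values connected to the input by a chain of similarities have at most exponential length. The remaining values can be replaced, because every finite graph is the similarity graph of moderately long strings.

**Theorem 4.** Let $M$ be a bounded set of MDs whose similarity predicates are $=$ and $\approx$.

(a) An instance with $n$ tuples and values of length at most $\mu$, where $\mu\ge1$, has an MRI whose values have length at most $\mu2^{O(n)}$.

(b) $RA_{\mathcal Q,M}\in\mathrm P^{\mathrm{NEXP}}_{\parallel}$ for every first-order query $\mathcal Q$. □

Theorems 3(b) and 4(b) give the exact complexity for $M_a$.

**Corollary 1.** $RA_{\mathcal Q_2,M_a}$ is $\mathrm P^{\mathrm{NEXP}}_{\parallel}$-complete. □

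## 6. Conclusions

Under normalized edit distance, with the thresholds and alphabets considered here, a polynomial bound on invented values changes the semantics: it can exclude every MRI. Without such a bound, three enforcement steps already give NEXP-hard data complexity. For bounded sets of MDs, we have determined the worst case of both the length of values and the complexity of resolved answers.

These are worst-case results, and the constants in the constructions are very large. We have not settled thresholds of at most $2/3$ or small alphabets. For HSC sets we have proved only lower bounds.

## Appendix A. Auxiliary Results and Proofs

We use the following elementary facts about edit distance. An alignment *matches* two positions if it aligns them and they carry the same letter.

- An alignment costs at least the number of unmatched positions in either string.
- If $|x|_\Delta$ counts the letters of $x$ that lie in $\Delta\subseteq\Sigma$, then $\mathrm{ed}(x,y)\ge\big||x|_\Delta-|y|_\Delta\big|$.
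- $\mathrm{ed}(x,y)=|y|-|x|$ if and only if $x\sqsubseteq y$.
- $\mathrm{ed}(z,vw)$ is the minimum of $\mathrm{ed}(z_1,v)+\mathrm{ed}(z_2,w)$ over all factorizations $z=z_1z_2$.
- Adding a common prefix does not change the distance.

**Lemma 1.** If $x\approx y$, then $|y|\le\rho|x|$. Moreover, let $n,\rho n,\dots,\rho^jn$ be integers, with $j\ge1$.

(a) If $z_0\approx z_1\approx\dots\approx z_j$, $|z_0|\le n$ and $|z_j|=\rho^jn$, then $|z_i|=\rho^in$ for all $i$, and $z_0\sqsubseteq\dots\sqsubseteq z_j$.

(b) If $z_0\sqsubseteq z_j$, $|z_0|=n$ and $|z_j|=\rho^jn$, then such a chain exists.

*Proof.* For $|y|\ge|x|$, similarity gives $|y|-|x|\le\mathrm{ed}(x,y)\le(1-\theta)|y|$, so $|y|\le\rho|x|$. If $|y|=\rho|x|$, the two outer terms coincide, so $x\approx y$ is equivalent to $x\sqsubseteq y$. In (a), every length inequality along the chain must be tight. For (b), insert the missing letters in $j$ batches of the appropriate sizes. □

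**Lemma 2.** Let $V$ have length $N>0$, let $n=\theta N$ be an integer, and put $s=N-n$. Let $w$ and $w'$ be the prefix and the suffix of $V$ of length $n$. Call a letter *inner* if its occurrences in $V$ form a single run within positions $s+1,\dots,n$.

Suppose that at least $2s$ positions of $w$ carry a letter that is inner or absent from $w'$. Then $V$ is the only string similar to both $w$ and $w'$.

*Proof.* By Lemma 1, $V$ is similar to both. For an inner letter $c$, write $V=Ac^rB$ with no $c$ in $AB$. Then $w=Ac^rB^-$ and $w'=A^-c^rB$, where $A^-$ and $B^-$ are $s$ letters shorter than $A$ and $B$.

An alignment of $w$ and $w'$ that matches two occurrences of $c$ costs at least $s$ on each side of this match, by counting letters other than $c$. An alignment that matches no inner letter leaves at least $2s$ positions of $w$ unmatched. Hence $\mathrm{ed}(w,w')\ge2s$.

Let $z$ be similar to both strings. Then $|z|\le N$, and the triangle inequality gives $2s\le2(1-\theta)\max(|z|,n)$. So $|z|=N$, and $w,w'\sqsubseteq z$ by Lemma 1.

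Fix the two embeddings. Each misses exactly $s$ positions of $z$. Thus one of the $2s$ positions in the hypothesis is sent to a position that both embeddings use. Its letter $c$ occurs in $w'$, so it is inner.

To the left of this position, $w$ has $s$ more letters different from $c$ than $w'$ has. So all positions missed by $w'$ lie to the left. Symmetrically, all positions missed by $w$ lie to the right. Hence $z$ agrees with $w$ up to the shared position, and with $w'$ from there on. This gives $z=Ac^{r'}B$, and $|z|=N$ forces $r'=r$. □

Call a string $y$ *anchored* if some letter first occurs in it at a position $p$ with $(1-\theta)|y|<p\le\theta|y|$.

**Lemma 3.** Let $N$, $n=\theta N$ and $\theta|y|$ be positive integers with $n\le|y|\le N$, and put $s=N-n$. Let $y_0$ and $y_1$ be the prefixes of $y$ of lengths $\theta|y|$ and $n$, and let $y_2$ be its suffix of length $n$. For distinct letters $c,d$ not in $y$, consider
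$$y_1c^s,\qquad y_1d^s,\qquad c^sy_2,\qquad d^sy_2,\qquad y_0c^{\,n-|y_0|}.$$
Then $y$ is similar to all five strings. Every $z$ similar to all five satisfies $|z|\le|y|$, and $z=y$ if $y$ is anchored.

*Proof.* The distance from $y$ is at most $s$ for the first four strings, which have length $N$. It is at most $(1-\theta)|y|$ for the fifth. So $y$ is similar to all five.

Let $z$ be similar to all five. The fifth gives $|z|\le N$, so $z$ is within distance $s$ of the other four. Write $z=z_1z_2$, where $e_1=\mathrm{ed}(z_1,y_1)$ and $e_2=\mathrm{ed}(z_2,c^s)$ satisfy $e_1+e_2\le s$. Since $\theta>2/3$,
$$|z_1|-|z_2|\ge(n-e_1)-(s+e_2)\ge n-2s>0.$$

Let $\varphi$ and $\psi$ count the letters from $\{c,d\}$ among the first and the last $\lceil|z|/2\rceil$ positions of $z$, respectively. The first group of positions lies within $z_1$, and the second includes $z_2$. Therefore
$$\varphi\le e_1\le s-e_2\le|z_2|_c. \tag{1}$$
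So the second group contains at least $\varphi$ letters $c$. The same argument for $y_1d^s$ shows that it contains at least $\varphi$ letters $d$. Thus $2\varphi\le\psi$. The third and fourth strings give $2\psi\le\varphi$.

Hence $z$ contains neither $c$ nor $d$, and (1) gives $e_1=0$. So $z$ begins with $y_1$. Symmetrically, it ends with $y_2$.

An alignment of $z$ with the fifth string matches at most $\theta|y|$ positions. As $|z|\ge n$, we get $|z|-\theta|y|\le(1-\theta)|z|$, that is, $|z|\le|y|$.

Finally, let $p$ witness that $y$ is anchored. Position $p$ of $y$ lies in both $y_1$ and $y_2$. Because $z$ ends with $y_2$, the letter in question occurs in $z$ at position $p-(|y|-|z|)\le p$. Because $z$ begins with $y_1$, it does not occur before position $p$. So $|z|=|y|$. As $2n\ge|y|$, it follows that $z=y$. □

**Proof of Proposition 1.**

*Constants.* Write $\theta=Q/P$ with positive integers $P,Q$, and set
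$$f=\max\Big(4,\Big\lceil\frac{2\theta}{3\theta-2}\Big\rceil\Big),\qquad b=3f+5,\qquad\lambda=\max(2\rho,\rho^4).$$
Let $h$ be the least integer with
$$3f\rho^h\ge3f\lambda+(f-1)(b+1+3f\lambda). \tag{2}$$
In particular $\rho^h>\lambda$. Put
$$L=3fPQ^h,\qquad\sigma(\theta)=\max\big(256,\ b+10+\lceil3f\rho^h\rceil\big).$$
For $\theta\ge4/5$ we have $f=4$, $b=17$ and $\lambda\le5/2$. The right side of (2) is then at most 174, so $\lceil3f\rho^h\rceil\le218$ and $\sigma(\theta)=256$.

*Stages.* There are stages $k=0,\dots,K$. At stage $k$, put $n_j=\rho^jL2^k$ for $0\le j\le h$, and $\beta=n_0/(3f)$. These numbers, and also $\theta n_0$, are multiples of $2^k$. A factor is *aligned* if the number of letters before it is a multiple of $2^k$.

The *$k$-tiles* are the aligned factors of length $2^k$ of $T_1,\dots,T_r$, and the strings $c^{2^k}$ with $c\notin\Gamma$. Every $(k+1)$-tile consists of two $k$-tiles. A *$k$-string* is a concatenation of $k$-tiles. Its *parts* are its maximal factors that lie in $\Gamma^+$, or in $c^+$ for one letter $c\notin\Gamma$. Let $F_k$ be the set of $k$-strings of length $n_0$ with at most $b$ parts.

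A tile inside a power $\gamma^e$ is described by that power and an offset modulo $|\gamma|$. Each boundary between powers is crossed by at most one $k$-tile, which is described by its location. So there are polynomially many descriptions, and those of the two halves of a tile are computable in polynomial time. We handle $k$-strings as sequences of descriptions; duplicates do no harm. A member of $F_k$ has $L$ tiles, so $F_k$ has polynomial size.

We build a growing system with a term $[x]$ for each $x\in F_k$, maintaining two properties.

- (I1) Some solution, called *intended*, gives every $[x]$ the value $x$.
- (I2) In every solution, $[x]$ has length at most $n_0$, and it has the value $x$ if $x$ is anchored.

At stage 0, let $[x]$ be the constant $x$. To *define* a string means to add constraints and new variables so that the intended solution extends, and some term has that string as its value in every solution.

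*Claim.* Assume (I1) and (I2) at stage $k$. Let $x$ be a $k$-string of length $n_j\le\lambda n_0$, with at most $b+1$ parts and with a prefix or suffix $x^-\in F_k$. Then $x$ can be defined with $O(1)$ constraints.

To prove the claim, cut $x$ at tile boundaries into at most $b+1+3f\lambda$ *pieces*, each of length at most $\beta$ and each inside one part. After every piece insert $f-1$ *blocks*, where a block is a string $c^\beta$. By (2), the total length is at most $n_h$. Append further blocks, truncating the last if necessary, to reach length $n_h$.

Give the blocks pairwise distinct letters that occur neither in $\Gamma$ nor in $x$. We call the result a *carrier* of $x$. It has at most $\lceil3f\rho^h\rceil$ blocks. By the choice of $\sigma(\theta)$, its block letters can also avoid any one prescribed letter.

We first define all aligned factors of length $n_i$ of a carrier $H$, by induction on $i\le h$. There are $O(1)$ such factors.

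An aligned factor of length $n_0=3f\beta$ meets at most $3f+1$ blocks. It meets at most four pieces, because $4(f-1)\ge3f$. So it belongs to $F_k$. Any $2\beta$ consecutive positions of $H$ include the first position of a block, and $(2\theta-1)n_0\ge2\beta$. So the factor is anchored, and (I2) defines it.

Now let $V$ be an aligned factor of length $n_{i+1}$. Its prefix $w$ and its suffix $w'$ of length $n=n_i$ are aligned, and hence already defined. We check the hypothesis of Lemma 2.

At most two blocks cross an end of the interval $s+1,\dots,n$ of $V$. Every other block that meets $w$ has a letter that is inner or absent from $w'$. Among any $f\beta$ consecutive positions, at most $\beta$ lie in pieces, so at most $n/f+\beta$ positions of $w$ do. Since $n\ge3f\beta$, the number of suitable positions is at least
$$n-\frac nf-3\beta\ \ge\ n\Big(1-\frac2f\Big)\ \ge\ \frac{2n(1-\theta)}{\theta}=2s.$$
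Two constraints therefore define $V$. For $i=h$ this defines $H$.

For each letter $c$ that occurs neither in $\Gamma$ nor in $x$, define a carrier $H_c$ that avoids $c$. Add a chain of $j$ constraints from $[x^-]$ to a new variable $z$; if $j=0$, let $z$ be $[x^-]$. Add a chain of $h-j$ constraints from $z$ to the term for each $H_c$. All intermediate variables are new.

By Lemma 1(b), the intended solution extends with $z=x$. By (I2) and Lemma 1(a), in every solution $z$ has length $n_j$ and is a subsequence of every $H_c$. It therefore contains no block letter. So $z\sqsubseteq x$, and thus $z=x$. This proves the claim.

*From stage $k$ to stage $k+1$.* Choose $j$ with $n_j\le2n_0<n_{j+1}$. Then $n_{j+1}\le\lambda n_0$. Each $y\in F_{k+1}$ is a $k$-string of length $2n_0$. Form the five strings of Lemma 3 with $n=n_j$, $N=n_{j+1}$ and letters $c,d\notin\Gamma$ that are not in $y$.

Each of the five is a $k$-string with at most $b+1$ parts. Each has a prefix or suffix of length $n_0$ that is an aligned factor of $y$, and so lies in $F_k$. Define the five strings by the claim, and require a new variable $[y]$ to be similar to them. Lemma 3 gives (I1) and (I2) at stage $k+1$.

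At stage $K$, the claim defines $T_1,\dots,T_r$. The system has $O(r+\sum_k|F_k|)$ constraints. For the single string $\square^{L2^K}$, the number of tiles per stage is bounded, and hence so is $|F_k|$. □

**Proof of Theorem 1.** For membership, view the constraints as edges between terms. The variables of a component without constants can all be given the value 0. By Lemma 1, all other variables have at most exponential length in any solution. So a solution can be guessed and checked in exponential time.

For hardness we use a periodic form of 3SAT (cf. [13]). The input is a number $\ell$ and a list of *rules* $C=(t;o_1,o_2,o_3;c_1,c_2,c_3)$, with $t\ge1$, $o_j\ge0$, $o_j+t\le\ell$ and $c_j\in\{0,1\}$. All numbers are in binary. The question is whether there are bits $v_1,\dots,v_\ell$ such that, for every rule and every $1\le i\le t$, some $j$ has $v_{o_j+i}=c_j$.

This problem is NEXP-hard by the Cook–Levin construction. Write a computation as one string of $B$ configurations of length $B$, with $B$ exponential. The transition condition at position $i$ involves only the positions $i+d$ for $d\in\{0,1,2,B,B+1,B+2\}$, and it is the same for all $i$. Express it by constantly many 3-clauses over constantly many bits per position. For each $a$, store the $a$th bits of all positions consecutively. Each clause then becomes one rule. Each input symbol, the blank remainder of the first configuration, and acceptance need $O(1)$ further rules.

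*Levels.* Take the least $K$ with $(\rho-1)L2^K\ge6\ell$, and put $n_i=\rho^iL2^K$ for $0\le i\le4$. For $|T|\le6\ell$, let $\langle T\rangle_i$ be $T$ padded on the right with $\square$ to length $n_i$. Since $n_{i+1}-n_i\ge6\ell$,
$$T\sqsubseteq T',\ |T'|\le6\ell,\ i<i'\quad\Longrightarrow\quad\langle T\rangle_i\sqsubseteq\langle T'\rangle_{i'}. \tag{3}$$

Proposition 1 supplies terms for the fixed strings used below. Those of length $n_0$ have *level* 0, and those of length $n_4$ have level 4. For terms of levels $i<i'$, "require $u\sqsubseteq v$" means adding a chain of $i'-i$ constraints from $u$ to $v$ through new variables.

Each variable named below has a level $i\in\{1,2,3\}$ and a *width* $t$. We require it to contain $\langle\#^t\rangle_0$, and to be contained in one or more level-4 strings, its *bounds*, each with exactly $t$ letters $\#$. By Lemma 1, the variable has length $n_i$, and each requirement is equivalent to the stated subsequence relation.

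Such a variable has exactly $t$ letters $\#$. Its $p$th *slot* is the maximal $\#$-free factor just before the $p$th of them. An embedding between strings with equally many letters $\#$ maps each slot into the corresponding slot.

*Choices.* Let $\Delta$ be $01$ or $a_1a_2a_3$, and let $\Delta'$ be its reversal. A *choice variable* of width $t$ over $\Delta$ has level 1 and two bounds. One is $\langle(\Delta\#)^t\rangle_4$. The other is $(\Delta'\#)^t\square^{\,n_1-2t}$, padded with $\blacksquare$ to length $n_4$.

Each slot then holds at most one letter. After the last $\#$ there are at most $n_1-2t$ letters, all equal to $\square$. The length $n_1$ makes all these bounds tight. So the possible values are exactly the strings $\langle d_1\#\cdots d_t\#\rangle_1$ with each $d_p$ a letter of $\Delta$.

*Rules.* Introduce a choice variable $x$ of width $\ell$ over $01$. For each rule $C$ as above, introduce a choice variable $y_C$ of width $t$ over $a_1a_2a_3$. For $j=1,2,3$, introduce two further variables of width $\ell$.

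- The variable $y_{C,j}$ has level 2 and the bound $\langle\#^{o_j}(a_1a_2a_3\#)^t\#^{\ell-o_j-t}\rangle_4$. We require $y_C\sqsubseteq y_{C,j}$.
- The variable $z_{C,j}$ has level 3 and the bounds $\langle(a_j\bar c_jO\#)^\ell\rangle_4$ and $\langle(\bar c_ja_jO\#)^\ell\rangle_4$. Here $\bar c_j=1-c_j$, and $O$ lists the other three letters of $\{0,1,a_1,a_2,a_3\}$. We require $x\sqsubseteq z_{C,j}$ and $y_{C,j}\sqsubseteq z_{C,j}$.

Consider a solution, and let $v_p$ be the bit in slot $p$ of $x$. The $t$ chosen letters of $y_C$ go, in order, to distinct slots of $y_{C,j}$, and only slots $o_j+1,\dots,o_j+t$ are available. So if slot $i$ of $y_C$ holds $a_j$, then slot $o_j+i$ of $z_{C,j}$ holds both $a_j$ and $v_{o_j+i}$. The two bounds prevent a slot from holding both $a_j$ and $\bar c_j$. Hence $v_{o_j+i}=c_j$, and all rules are satisfied.

Conversely, put satisfying bits in $x$. In slot $i$ of $y_C$, put some $a_j$ with $v_{o_j+i}=c_j$. Obtain $y_{C,j}$ by shifting the slots of $y_C$ by $o_j$. In each slot of $z_{C,j}$, put the letters of the corresponding slots of $x$ and $y_{C,j}$. These are never both $a_j$ and $\bar c_j$, so they can be ordered to fit both bounds. By (3), padding with $\square$ gives a solution. □

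**Proof of Proposition 2.** Linked guard cells always have equal values, so guards never change. Call the tuples marked clk the *clock*.

*Two cost bounds.* Suppose that, in every step, each class with unequal values receives 0 if its attribute is $X$ or $Y$, and 1 if it is $Z$. The number of cells that differ from these defaults decreases strictly, so the process ends. The weights never change, and a flag can change only in $Z$. There are at most $5|\Phi|$ other tuples. So there is always a resolved instance of cost at most $15|\Phi|+W<2W$.

Now suppose that $\Phi$ has a solution $\nu$. We may assume that $\nu$ is 0 on the components of $\Phi$ without constants. In $D_\Phi$, the $X$-classes are the groups with equal $G_1$. Those of the variables and of the clock have unequal values. In the first step, give the group of each variable $u$ the value $\nu(u)$, and give the clock $X=0$.

In the second step, $m_2$ applies to the whole clock and to every pair $p_\alpha,q_\alpha$. Give the clock $Y=0$, and give these pairs $Y=1$. The result is stable under $M_a$.

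Under $M_c$, the MD $\bar m_2$ now joins the $X$-cells of each component of $\Phi$ into one class. A third step gives the value 0 to each such class whose values are unequal, and the result is stable. For both sets, the cost is at most $15|\Phi|<W$.

*Alarms.* Fix a sequence $D_\Phi=D_0,D_1,\dots,D^*$ that leads to an MRI. Its cost is below $2W$, so some weight has all its original values in $D^*$. An *alarm* is an instance of the sequence in which $p_\alpha[Y]=r_\alpha[Y]$ for some $\alpha$.

Up to the first alarm, $Z$ is 0 on the tuples marked lo and 1 on those marked hi. An alarm joins their $Z$-cells into one class, so they all become equal. They are never linked to other cells, so they do not change again. The unchanged weight shows that their value is 1.

Thus, with an alarm, the tuples marked lo end with $Z=1$, and the cost is at least $W$. Without an alarm, they end with $Z=0$.

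*Without an alarm, $\Phi$ is satisfied.* In this case $\bar m_3$ never applies to a pair $p_\alpha,r_\alpha$, so only $m_2$ links distinct $Y$-cells. The empty string is dissimilar from every nonempty string. Hence no $Y$-cell changes in the first step.

In $D_1$, each constant's group still has that constant as its $X$-value. Each variable's group has a common $X$-value $\nu(u)$, and the clock has a common $X$-value too. So the clock has a common $Y$-value in $D_2$. Its $Y$-cells are linked only to one another, so this value is final. The unchanged weight shows that it is 0.

If $\nu$ violated a constraint $\alpha$, then $p_\alpha[Y]$ would still be 0 in $D_2$, which would be an alarm. So $\nu$ is a solution.

Consequently, an unsatisfiable $\Phi$ forces an alarm. For a satisfiable $\Phi$, the minimum cost is below $W$, so there is no alarm. Under $M_a$, the $X$-values of $D_1$ are final, which gives the last assertion. □

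**Proof of Theorem 2.** Let $\Phi$ be the system of Proposition 1 for $\square^{L2^K}$, with $K\ge1$. Then $D_\Phi$ has $n=O(K)$ tuples, and its values have length $O(\log n)$. By Proposition 2, every MRI contains a solution of $\Phi$, and so a value of length $L2^K$. □

**Proof of Theorem 3.** (a) By Proposition 2, $(\mathrm{lo},0)$ is a resolved answer to $\mathcal Q_1$ exactly when $\Phi$ is satisfiable, and $(\mathrm{lo},1)$ exactly when it is not. Apply Theorem 1. Membership in NP or coNP would give $\mathrm{NEXP}=\mathrm{NP}$, contradicting the nondeterministic time hierarchy theorem.

(b) We use the standard census argument (cf. [11]). Suppose that a polynomial-time machine asks $r$ nonadaptive queries to an NEXP oracle. For $0\le j\le r$, consider two NEXP statements.

- $A_j$: there is a set of $j$ queries, all in the oracle, such that the machine accepts when exactly these are answered positively.
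- $B_j$: more than $j$ of the queries are in the oracle.

The machine accepts if and only if, for some $j$, $A_j$ holds and $B_j$ fails.

Translate each statement into a system by Theorem 1, and then into an instance by Definition 2. Take the union of these instances, with guard values renamed apart. Every MD has a guard equality on its left, so the parts evolve independently. A stable part stays unchanged while the others continue. Hence the MRIs of the union are the unions of MRIs of the parts.

For each $j$, put into $S$ the pair consisting of the names lo of the parts for $A_j$ and $B_j$. By Proposition 2, $(0,1)$ is a resolved answer to $\mathcal Q_2$ exactly when the machine accepts.

(c) Under $M_c$, the two resolved instances built in the proof of Proposition 2 contain only values of $D_\Phi$. For the second one, a component left alone in the third step has either the value 0 or the value of one of its constants. The rest of that proof uses minimality only through the costs of these two instances. So it applies under the restriction, and so do (a) and (b). □

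*Remark.* Ordinary 3SAT is the case of the periodic problem in which all rules have $t=1$ and $\ell$ is the number of variables. The solutions constructed above then have strings of length $O(\ell)$. After padding $D_\Phi$ with tuples whose guards are all new, these strings are no longer than the input. So $RA_{\mathcal Q_1,M_c}$ remains NP-hard if all intermediate values are also bounded in length by a polynomial $p(n)\ge n$ in the input size.

**Proof of Proposition 3.** Given $\Phi$, take the tuples $p_\alpha,q_\alpha$ of Definition 2, but with $X=Y=0$. Let $\kappa=2|\Phi|$. For each constant $v$, add $\kappa+1$ tuples to its $G_1$-group, with $X=v$ and new $G_2$-values.

If $\Phi$ has a solution, write the values of the terms into the $X$-cells of the tuples $p_\alpha,q_\alpha$. This gives a suitable $D'$.

Conversely, in a suitable $D'$, each original $G_1$-group has a common $X$-value by $m_1$. For the group of a constant $v$, this value is $v$, since at most $\kappa$ cells have changed. Each pair $p_\alpha,q_\alpha$ satisfies the left-hand side of $m_2$ in $D$, so its $X$-values are similar in $D'$. The common values therefore solve $\Phi$. □

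**Lemma 4.** For every graph on $r$ vertices and every integer $\Lambda\ge1$, there are distinct strings $x_1,\dots,x_r$ of lengths between $\Lambda$ and $O(\Lambda+r^5)$ such that, for $i\ne j$, $x_i\approx x_j$ exactly when $i$ and $j$ are adjacent.

*Proof.* By adding an isolated vertex, we may assume that there is a nonadjacent pair. Let $N=\max(\Lambda,Cr^5)$, for a large integer constant $C$.

For $q\in[0,1]$, draw two strings of length $N$, independently at each position. With probability $q$, both get the same uniform letter; otherwise they get independent uniform letters. Let $g(q)N$ be their expected edit distance. Substitutions alone show that $g(1/2)\le1/2$.

For $q=0$ we use a first-moment bound, as in [4]. A common subsequence of length $k=\lceil N/5\rceil$ exists with probability at most
$$\binom Nk^2256^{-k}\le(25e^2/256)^k,$$
which tends to 0. So $g(0)\ge3/4$.

Put $\eta=1/(2r^2)$, and follow $g$ along $0,\eta,2\eta,\dots$ until it is first at most $1/2$. This takes at most $r^2$ steps. So some $q\le1/2-\eta$ satisfies
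$$g(q)>1/2\qquad\text{and}\qquad g(q)-g(q+\eta)\ge1/(4r^2).$$

Now draw $r$ strings, independently at each position, by choosing one of the following alternatives.

- With probability $q$, all strings get the same uniform letter.
- For each edge, with probability $\eta$, its two endpoints share a uniform letter, and all other letters are independent and uniform.
- With the remaining probability, all letters are independent and uniform.

An adjacent pair is then distributed as above with parameter $q+\eta$, and a nonadjacent pair with parameter $q$.

Redrawing one position changes a distance by at most 2. By the bounded differences inequality [14], a given distance deviates from its mean by $N/(10r^2)$ or more with probability at most $2\exp(-N/(200r^4))$. Two given strings are equal with probability at most $(3/4)^N$. For large $C$, some outcome avoids all these events.

In that outcome, let $d$ be the least distance of a nonadjacent pair. Then $N\ge d>0.4N>(1-\theta)N$, and all adjacent pairs have distance less than $d$. Add a common prefix to reach a length $N'$ with $\lfloor(1-\theta)N'\rfloor=d-1$. The resulting strings are as required, and $N'\le N/(1-\theta)$. □

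**Proof of Theorem 4.** Consider a sequence of steps from $D$ to a resolved instance. Since $M$ is bounded, it uses $O(n)$ values. For (b), add the constants of $\mathcal Q$ and $\bar a$, and count them as input values. Let $r=O(n)$ be the total number of values, and let $\mu$ bound the lengths of the input values.

Form the similarity graph on these $r$ values. By Lemma 1, values in a component that contains an input value have length at most $\rho^r\mu$. Replace all other values using Lemma 4, with $\Lambda=\lfloor\rho^{r+1}\mu\rfloor+1$. The new strings are too long to be similar to a retained one.

This replacement is injective, fixes the input values, and preserves both similarity and dissimilarity. It therefore preserves steps, stability, cost, and the truth of $\mathcal Q(\bar a)$. All lengths are now at most $\mu2^{O(n)}$. Applied to an MRI, this proves (a).

It also shows that the following two questions are in NEXP:

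1. Is there a resolved instance of cost at most $\kappa$?
2. Is there a resolved instance of cost at most $\kappa$ in which $\mathcal Q(\bar a)$ is false?

Ask both for every $\kappa$ from 0 to the number of cells. The tuple $\bar a$ is a resolved answer exactly when the second answer is negative at the least $\kappa$ for which the first is positive. This proves (b). □
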